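\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Deval}{D_{\rm eval}}

\begin{document}

\title{A Leave-two-out Proof of PAC-style Bounds\\
       on Conditional Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformal predictor can meet its coverage target on average and miss it at individual inputs.
\citet{colombo2026pac} bounds the probability of a large shortfall in terms of the sample variance of the estimated conditional coverage.
We give a simpler proof of this theorem.
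The original argument estimates two moments separately, recombines them, and compares two population variances.
Ours leaves two points out of the sample variance and uses symmetry, without applying any concentration inequality to the evaluation sample.
It gives slightly better constants and allows the coverage estimator to be fitted on that sample.
It also accounts for the dependence of the estimated variance on the calibration set, which the original argument does not address.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A conformal predictor uses a calibration set $D$ of $n$ labelled examples to assign a set of labels $\Gamma_\alpha(X)$ to a test attribute $X$.
For a chosen level $\alpha\in(0,1)$, the test label $Y$ satisfies
\begin{equation}
\label{marginal}
  \P_{XYD}\{Y\in\Gamma_\alpha(X)\}\geq 1-\alpha .
\end{equation}
This controls only the mean of the conditional coverage $P_D=\P_Y\{Y\in\Gamma_\alpha(X)\mid X,D\}$.
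\citet{colombo2026pac} studies its lower tail through a sequence of bounds, the last of which uses an empirical variance.
Suppose that the conditional coverage is estimated within $\delta_\varepsilon$ on an independent evaluation sample $\Deval$ of size $n$, and let $\hat V$ be the sample variance of the estimates.
Theorem~2.5 of that paper states that, for $\delta,\gamma\in(0,1)$ and $t>0$, with probability at least $1-2e^{-2nt^2}$ over $\Deval$,
\begin{equation}
\label{original}
  \P_{XD}\!\left(P_D\geq 1-\alpha-\gamma-
  \sqrt{\tfrac{(\hat V+2\delta_\varepsilon+\delta_\varepsilon^2+3t)(1-\delta)}{\delta}}\right)
  \geq 1-\delta-e^{-2n\gamma^2}.
\end{equation}

The original proof builds an upper confidence bound for $\Var_X(P_D)$.
It passes to the population variance of the estimator by the triangle and Bhatia--Davis inequalities, applies Hoeffding's inequality to each of two moments, and recombines the moments after a union bound.
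The result is inserted into a calibration-conditional Cantelli bound.
One further step would be needed to reach \eqref{original} as written.
The exceptional set of evaluation samples obtained in this way depends on $D$, whereas \eqref{original} fixes $\Deval$ first and then averages over $D$.

We observe that a confidence bound for each $D$ is unnecessary.
It is enough that the ratio of the true variance to the slightly inflated sample variance be at most one \emph{on average over $D$}.
The probability that this fails obeys a one-step recursion, which follows from the symmetry of the evaluation sample.
This proves Theorem~\ref{theorem estimated}, which is \eqref{original} with the term $\delta_\varepsilon^2$ removed and the failure probability reduced to $\frac54e^{-2nt^2}$.

Theorems~\ref{theorem markov} and~\ref{theorem cantelli} and Corollaries~\ref{corollary markov} and~\ref{corollary cantelli} recover the other coverage bounds of \citet{colombo2026pac}, under the same numbers.
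They are included for completeness, and the proof of Theorem~\ref{theorem estimated} uses none of them.

\subsection{Related work}

The guarantee \eqref{marginal} is standard \citep{vovk2005algorithmic}.
\citet{vovk2012conditional} proves its calibration-conditional version, which is an input to both the original proof and ours.
Exact input-conditional validity is unattainable in general with informative prediction sets \citep{vovk2012conditional, lei2014distribution}.
Lemma~1 of \citet{barber2021limits} obtains an approximate form of it from marginal validity, with the same trade-off as the Markov bound below.

Writing a sample variance as an average over pairs is classical \citep{hoeffding1948class}.
Tail bounds for a single sample variance are given by \citet{hoeffding1963probability} and \citet{maurer2009empirical}; in our setting they apply to one calibration set at a time.
\citet{saw1984chebyshev} and \citet{troffaes2019cantelli} use exchangeability to prove Chebyshev and Cantelli inequalities with estimated moments.
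Their probabilities are taken jointly over the sample and the new observation.

Our recursion adapts an idea from the theory of size-biased couplings, which \citet{ghosh2011concentration} first used for concentration.
The closest argument is Lemma~2.1 of \citet{arratia2015bounded}, which compares the tails of one nonnegative variable at two nearby thresholds.
When $D$ is fixed, our recursion is essentially theirs.
What we add is that it can be run on the averaged variance ratio, and that this ratio is all that \eqref{original} requires.
No result on size biasing is assumed.

\section{Method}
\label{sec:method}

The calibration set $D$, the evaluation set $\Deval$ and the test example $(X,Y)$ consist of independent draws from one distribution, with $|D|=|\Deval|=n\geq2$.
We write $X_1,\dots,X_n$ for the attributes in $\Deval$, and put
\begin{align*}
  P&=\P_{YD}\{Y\in\Gamma_\alpha(X)\mid X\}, &
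  P_D&=p_D(X)=\P_Y\{Y\in\Gamma_\alpha(X)\mid X,D\},\\
  \mu_D&=\E_X(P_D), &
  V_D&=\Var_X(P_D).
\end{align*}
Subscripts on $\P$ and $\E$ list the variables being integrated.
Throughout, $\alpha,\gamma,\delta\in(0,1)$ and $\kappa=\{(1-\delta)/\delta\}^{1/2}$, so that $\delta(1+\kappa^2)=1$.

\subsection{Inductive conformal prediction}

Fix a real-valued score $A(x,y)$, such as the absolute residual of a pre-trained model.
Let $q_\alpha$ be the calibration score of rank $\lceil(1-\alpha)(n+1)\rceil$ in increasing order, or $+\infty$ if this rank exceeds $n$.
The inductive conformal predictor is $\Gamma_\alpha(x)=\{y:A(x,y)\leq q_\alpha\}$.
The construction enters our proofs only through \eqref{marginal} and the calibration bound \eqref{calibration} below, so the results hold for any set predictor with these two properties.

\subsubsection*{Markov bound}

The first bound is already immediate, and we keep the argument of \citet{colombo2026pac}.

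\begin{theorem}[Markov bound]
\label{theorem markov}
We have $\P_X(P\geq1-\alpha/\delta)\geq1-\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem markov}]
By \eqref{marginal}, the nonnegative variable $1-P$ has mean at most $\alpha$.
It therefore exceeds $\alpha/\delta$ with probability at most $\delta$.
\end{proof}

\subsubsection*{Cantelli bound}

We use Cantelli's inequality in normalized form, with its usual proof.
If $\E(U)=0$ and $\E(U^2)\leq1$, then
\begin{equation}
\label{square}
  \P(U>\kappa)\leq\delta^2\,\E\{(1+\kappa U)^2\}\leq\delta^2(1+\kappa^2)=\delta,
\end{equation}
because $U>\kappa$ implies $\delta(1+\kappa U)>1$.

\begin{theorem}[Cantelli bound]
\label{theorem cantelli}
If $\alpha<\frac12$, then
\[
  \P_X\bigl(P\geq1-\alpha-\kappa\sqrt{\alpha(1-\alpha)}\bigr)
  \geq\P_X\bigl(P\geq1-\alpha-\kappa\sqrt{\Var_X(P)}\bigr)\geq1-\delta .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem cantelli}]
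Let $M=1-P$, so that $M^2\leq M$ and $\E(M)\leq\alpha$.
The first inequality follows from
$\Var(M)\leq\E\{(M-\alpha)^2\}\leq(1-2\alpha)\E(M)+\alpha^2\leq\alpha(1-\alpha)$.
The second is trivial if $\Var(M)=0$, and otherwise follows from \eqref{square} with $U=\{M-\E(M)\}/\Var(M)^{1/2}$.
\end{proof}

\subsection{Calibration-conditional bounds}

For inductive conformal predictors, \citet[Proposition~2a]{vovk2012conditional} shows that
\begin{equation}
\label{calibration}
  \P_D(\mu_D<1-\alpha-\gamma)\leq e^{-2n\gamma^2}.
\end{equation}
We recall the reason.
Assume $\beta=1-\alpha-\gamma>0$, let $F$ be the distribution function of the score, and let $b=\min\{q:F(q)\geq\beta\}$.
If $\mu_D=F(q_\alpha)<\beta$, then at least $n(\beta+\gamma)$ calibration scores lie strictly below $b$.
Each does so independently with probability at most $\beta$.
Thus \eqref{calibration} follows from the binomial bound $\P\{\mathrm{Bin}(n,\beta)\geq n(\beta+\gamma)\}\leq e^{-2n\gamma^2}$ \citep{hoeffding1963probability}.

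The Markov bound for $P_D$ does not need \eqref{calibration}.
The following statement implies the original one, which has threshold $1-(\alpha+\gamma)/\delta$ and success probability $1-\delta-e^{-2n\gamma^2}$.

\begin{corollary}[Calibration-conditional Markov bound]
\label{corollary markov}
We have $\P_{XD}(P_D\geq1-\alpha/\delta)\geq1-\delta$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary markov}]
Since $\E_{XD}(1-P_D)\leq\alpha$, the proof of Theorem~\ref{theorem markov} applies under $\P_{XD}$.
\end{proof}

\begin{corollary}[Calibration-conditional Cantelli bound]
\label{corollary cantelli}
Let $a=\alpha+\gamma<\frac12$.
For both $W=V_D$ and $W=a(1-a)$,
\[
  \P_{XD}\bigl(P_D\geq1-a-\kappa\sqrt W\bigr)\geq1-\delta-e^{-2n\gamma^2}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{corollary cantelli}]
For each $D$ with $\mu_D\geq1-a$, the proof of Theorem~\ref{theorem cantelli} applies to $P_D$ at level $a$.
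By \eqref{calibration}, the remaining $D$ have probability at most $e^{-2n\gamma^2}$.
\end{proof}

The original corollary also asserts that the probability for $W=a(1-a)$ is at least that for $W=V_D$.
We omit this comparison because it can fail.
Take $Y=X$ uniform on $[0,1]$, $A(x,y)=|y|$, $\alpha=\gamma=\frac1{20}$, $\delta=\frac15$ and $n=19$, so that $P_D=\one\{X\leq q_\alpha\}$.
For $W=a(1-a)$ the threshold is $0.3$.
For $W=V_D$ it is $0.9-2\{q_\alpha(1-q_\alpha)\}^{1/2}$, which is always below one and is negative when $q_\alpha\in[0.3,0.7]$.
The second event thus has strictly larger probability.

\subsection{Variance estimation}

We now prove the main result, which implies \eqref{original}.

\begin{theorem}
\label{theorem estimated}
Let $\hat p$ be a real-valued estimator, possibly depending on $D$, $\Deval$ and further training data, such that $|\hat p(X_i)-p_D(X_i)|\leq\delta_\varepsilon$ for $i=1,\dots,n$.
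Put
\[
  \hat\tau=\tfrac1n\sum_{i=1}^n\hat p(X_i),
  \qquad
  \hat V=\tfrac1{n-1}\sum_{i=1}^n\{\hat p(X_i)-\hat\tau\}^2 .
\]
For every $t>0$, with probability at least $1-\frac54e^{-2nt^2}$ over $\Deval$,
\begin{equation}
\label{main}
  \P_{XD}\Bigl(P_D\geq1-\alpha-\gamma-\kappa\sqrt{\hat V+2\delta_\varepsilon+3t}\Bigr)
  \geq1-\delta-e^{-2n\gamma^2}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theorem estimated}]
The sample variance $S_D$ of the true coverages $p_D(X_i)$ is the average, over pairs $i<j$, of
\[
  h_{ij}=\tfrac12\{p_D(X_i)-p_D(X_j)\}^2\in[0,\tfrac12],
  \qquad\text{where }\E(h_{ij}\mid D)=V_D .
\]
The same formula with $\hat p$ gives $\hat V$.
If $|d|\leq1$ and $|d-\hat d|\leq2\delta_\varepsilon$, then $\frac12(d^2-\hat d^2)\leq d(d-\hat d)\leq2\delta_\varepsilon$.
Comparing pair by pair gives $S_D\leq\hat V+2\delta_\varepsilon$.

For $u>0$, define the averaged variance ratio and its tail probability,
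\[
  H(u)=\E_D\Bigl(\frac{V_D}{S_D+u}\Bigr),
  \qquad T(u)=\P\{H(u)>1\}.
\]
Here $H(u)$ is a function of $X_1,\dots,X_n$ alone.
Put $s=3t$ and fix an evaluation sample with $H(s)\leq1$.
Under $\P_{XD}$, the variable $U=(\mu_D-P_D)/(S_D+s)^{1/2}$ has mean zero and second moment $H(s)$, as we see by integrating over $X$ first.
By \eqref{square} and \eqref{calibration}, both $U\leq\kappa$ and $\mu_D\geq1-\alpha-\gamma$ hold with probability at least $1-\delta-e^{-2n\gamma^2}$.
This gives \eqref{main}, so it remains to bound $T(s)$.

Let $c=2/n$.
Define $S_D'$ and $H'$ like $S_D$ and $H$, but with every term that involves $X_1$ or $X_2$ set to zero.
At most a fraction $4/n$ of the terms is affected.
Hence $S_D'\leq S_D\leq S_D'+c$ for every $D$, and $H(u)\geq H'(u+c)\geq H(u+c)$.
Taking expectations over both $D$ and $\Deval$,
\begin{align*}
  \frac{T(u)}{1+2u}
  &\geq\E\Bigl[\frac{S_D}{S_D+u}\,\one\{H(u)>1\}\Bigr]
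    &&\text{since }S_D\leq\tfrac12\\
  &=\E\Bigl[\frac{h_{12}}{S_D+u}\,\one\{H(u)>1\}\Bigr]
    &&\text{by symmetry in }X_1,\dots,X_n\\
  &\geq\E\Bigl[\frac{h_{12}}{S_D'+u+c}\,\one\{H'(u+c)>1\}\Bigr]
    &&\text{leaving out }X_1,X_2\\
  &=\E\bigl[H'(u+c)\,\one\{H'(u+c)>1\}\bigr]
    &&\text{integrating }X_1,X_2\text{, then }D\\
  &\geq T(u+c).
\end{align*}

If $s\geq\frac14$, then $T(s)=0$, because $V_D\leq\E_X\{(P_D-\frac12)^2\}\leq\frac14$.
Otherwise, apply the recursion at $u=s-c,\dots,s-kc$, where $k=\lfloor ns/4\rfloor$.
All these values are at least $s/2$, and $\log(1+s)\geq2s/(2+s)\geq8s/9$.
Therefore
\[
  T(s)\leq(1+s)^{-k}\leq\tfrac54(1+s)^{-ns/4}\leq\tfrac54e^{-2ns^2/9}=\tfrac54e^{-2nt^2}.
  \qedhere
\]
\end{proof}

The bound on $T(s)$ uses nothing about the distribution of $D$.
Taking this distribution to be a point mass shows that, for each fixed calibration set, $V_D\leq\hat V+2\delta_\varepsilon+3t$ with probability at least $1-\frac54e^{-2nt^2}$.
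This recovers the variance estimate in the original proof, so the argument also covers the reading of the theorem in which $\Deval$ is drawn after $D$ has been fixed.

\section{Discussion}
\label{sec:discussion}

Both proofs of \eqref{original} use Cantelli's inequality and the calibration bound \eqref{calibration}.
The simplification lies in the treatment of the estimated variance.
The population moments of $\hat p$ never appear, and neither do the triangle inequality, the two applications of Hoeffding's inequality, or the union bound and expansion that recombine them.
The representation by pairs handles the estimation error, through a termwise comparison, and the sampling error, through the removal of two points.

The event $H(3t)\leq1$ does not involve $\hat p$, $\delta$ or $\gamma$.
On this one event, \eqref{main} holds for all $\delta$ and $\gamma$ and for every estimator that meets the error bound.
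In particular, the estimator need not be independent of $\Deval$ or take values in $[0,1]$, two properties used in the original proof.

We have not optimized the constants, and for a fixed calibration set \citet{maurer2009empirical} give a better exponent.
As in \citet{colombo2026pac}, the accuracy $\delta_\varepsilon$ is a hypothesis, which our argument does nothing to verify.

\begin{thebibliography}{99}

\bibitem[Arratia and Baxendale(2015)]{arratia2015bounded}
R.~Arratia and P.~Baxendale.
Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior.
\emph{Probability Theory and Related Fields}, 162:411--429, 2015. arXiv:1306.0157.

\bibitem[Barber et~al.(2021)]{barber2021limits}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
The limits of distribution-free conditional predictive inference.
\emph{Information and Inference}, 10:455--482, 2021. arXiv:1903.04684.

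\bibitem[Colombo(2026)]{colombo2026pac}
N.~Colombo.
PAC-style bounds on the conditional validity of conformal predictors.
arXiv:2611.33023, 2026.

\bibitem[Ghosh and Goldstein(2011)]{ghosh2011concentration}
S.~Ghosh and L.~Goldstein.
Concentration of measures via size-biased couplings.
\emph{Probability Theory and Related Fields}, 149:271--278, 2011.

\bibitem[Hoeffding(1948)]{hoeffding1948class}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Hoeffding(1963)]{hoeffding1963probability}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Lei and Wasserman(2014)]{lei2014distribution}
J.~Lei and L.~Wasserman.
Distribution-free prediction bands for non-parametric regression.
\emph{Journal of the Royal Statistical Society, Series B}, 76:71--96, 2014.

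\bibitem[Maurer and Pontil(2009)]{maurer2009empirical}
A.~Maurer and M.~Pontil.
Empirical Bernstein bounds and sample variance penalization.
In \emph{Conference on Learning Theory}, 2009. arXiv:0907.3740.

\bibitem[Saw et~al.(1984)]{saw1984chebyshev}
J.~G. Saw, M.~C.~K. Yang, and T.~C. Mo.
Chebyshev inequality with estimated mean and variance.
\emph{The American Statistician}, 38:130--132, 1984.

\bibitem[Troffaes and Basu(2019)]{troffaes2019cantelli}
M.~C.~M. Troffaes and T.~Basu.
A Cantelli-type inequality for constructing non-parametric p-boxes based on exchangeability.
\emph{Proceedings of Machine Learning Research}, 103:386--393, 2019.

\bibitem[Vovk(2012)]{vovk2012conditional}
V.~Vovk.
Conditional validity of inductive conformal predictors.
In \emph{Asian Conference on Machine Learning}, 2012. Extended version: arXiv:1209.2673.

\bibitem[Vovk et~al.(2005)]{vovk2005algorithmic}
V.~Vovk, A.~Gammerman, and G.~Shafer.
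\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\end{thebibliography}

\end{document}
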